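# Differentially Private Relaxations of Graph Cuts: Tight Bounds for Simplex Embedding and More

Claude

*Autonomous unpublished manuscript*

**Abstract.** One way to approximate a cut problem privately is to solve its convex relaxation privately and then round. We determine the optimal additive error of the first step, up to constant factors, for the standard relaxations of *multiway cut*, *max-cut* and *multicut*. Each relaxation needs far more error than the NP-hard problem that it relaxes.

For the simplex embedding of multiway cut with $k$ terminals, the optimal error is $\Theta\big(\frac n\varepsilon\min\{k,\sqrt{k\log(n/k)}\}\big)$, and we attain it in polynomial time with pure differential privacy. Chandra, Dinitz, Fan and Zou had left it between $\Omega(n\log k/\varepsilon)$ and $\tilde O(nk/\varepsilon)$. For the Goemans–Williamson SDP, the optimal error is $\Theta(n^{5/4}\sqrt{\log n}/\varepsilon)$. For the multicut LP with $k$ pairs, it is $\Theta(n\min\{k,n\}/\varepsilon)$. All three lower bounds also hold under approximate differential privacy.

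## 1 Introduction

An algorithm on weighted graphs is *edge-differentially private* if changing one weight by at most one has little effect on its output distribution. When running time is ignored, partitioning problems are cheap in this model. There are at most $k^n$ ways to assign $n$ vertices to $k$ terminals, so the exponential mechanism [MT07] finds a multiway cut with additive error $O(n\log k/\varepsilon)$. Chandra, Dinitz, Fan and Zou [CDFZ24] proved that this is optimal, extending the bound of [DMN23] for $k=2$.

The best efficient algorithms for multiway cut go through a relaxation. Accordingly, [CDFZ24] introduced the *private simplex embedding* problem, which asks for a near-optimal solution of the linear program of [CKR00]. Such a solution can be rounded by any scheme that reads only the solution, any number of times, at no further privacy cost. Their error bound is $O(nk\log k/\varepsilon)$, and their lower bound concerns the integral problem. It is therefore unclear whether the extra factor $k$ comes from the algorithm or from the relaxation.

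> *Main Question: Relaxing a cut problem makes it easier to compute. Does it also make it harder to solve **privately**, and if so, by how much?*

### 1.1 Our results

We say that a relaxation has *optimal error* $\Theta(f)$ if some $(\varepsilon,0)$-private algorithm has expected additive error $O(f)$, and every $(\varepsilon,\delta)$-private algorithm with $\delta\le\varepsilon/n$ has expected additive error $\Omega(f)$ on some weighted graph. Throughout, $0<\varepsilon\le1/2$ and $n$ is sufficiently large.

#### 1.1.1 Private simplex embedding and multiway cut

**Theorem 1.** *For $2\le k\le n/2$, simplex embedding has optimal error*
$$\Theta\Big(\frac n\varepsilon\cdot\min\big\{k,\ \sqrt{k\log(n/k)}\big\}\Big).$$
*The upper bound is attained in polynomial time.*

So relaxing the problem turns a logarithmic dependence on $k$ into a polynomial one. The dependence is linear up to $k\approx\log n$, and is roughly $\sqrt k$ beyond that point. Rounding gives the following improvement of [CDFZ24, Theorem 1].

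**Corollary 2.** *There is a polynomial-time $(\varepsilon,0)$-private algorithm for multiway cut with expected cost at most $1.2787\cdot\mathsf{OPT}+O\big(\frac n\varepsilon\min\{k,\sqrt{k\log(en/k)}\}\big)$.*

Our algorithm does not build on the shifting mechanism of [CDFZ24]. In fact, Section 4.3 shows that the fractional solution computed by their algorithm is not purely private.

#### 1.1.2 Other relaxations

**Theorem 3.** *The max-cut SDP has optimal error $\Theta(n^{5/4}\sqrt{\log n}/\varepsilon)$.*

The algorithm behind Theorem 3 is inefficient, and we leave open whether polynomial time suffices.

**Theorem 4.** *For the worst choice of at most $k$ terminal pairs, the multicut LP has optimal error $\Theta(n\min\{k,n\}/\varepsilon)$. The upper bound is attained in polynomial time. Moreover, for every fixed $\alpha\ge1$ and $k=n/2$, additive error $\Omega(n^{1+1/\lceil8\alpha\rceil}/\varepsilon)$ is necessary even if a multiplicative loss of $\alpha$ is allowed.*

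**Table 1.** Additive errors, with the factor $1/\varepsilon$ omitted.

| Problem | Integral (exponential mechanism) | Relaxation (this paper) | Our algorithm efficient? |
|---|---|---|---|
| Multiway cut | $O(n\log k)$ | $\Theta(n\min\{k,\sqrt{k\log(n/k)}\})$ | Yes |
| Max-cut | $O(n)$ | $\Theta(n^{5/4}\sqrt{\log n})$ | No |
| Multicut | $O(n\log 2k)$ | $\Theta(n\min\{k,n\})$ | Yes |

Appendix A compares these bounds with other recent work.

## 2 Preliminaries

A graph on $[n]$ is a vector $w\in\mathbb R_{\ge0}^N$, where $N=\binom n2$. Two graphs are *neighboring* if they differ on one pair, by at most one. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-private if $\Pr[\mathcal A(w)\in S]\le e^\varepsilon\Pr[\mathcal A(w')\in S]+\delta$ for all neighboring $w,w'$ and all measurable $S$. Terminals are public.

**Definition 5.** A *relaxation* is a compact subset $X$ of a Euclidean space, together with a continuous map $d:X\to[0,1]^N$ that gives each pair a *length*. Let $\mathsf{REL}(w)=\min_{x\in X}\langle w,d(x)\rangle$. The *error* of an algorithm with outputs in $X$ is
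$$\sup_w\ \mathbb E\langle w,d(\mathcal A(w))\rangle-\mathsf{REL}(w).$$

We study three relaxations.

- **Simplex embedding.** Each vertex receives a point $x_u$ of the probability simplex $\Delta_k$, and terminal $t_i$ receives $\mathbf e_i$. The lengths are $d_{uv}=\frac12\|x_u-x_v\|_1=1-\sum_i\min\{x_u^i,x_v^i\}$.
- **Max-cut SDP** [GW95]. Each vertex receives a unit vector $x_u\in\mathbb R^n$, and $d_{uv}=(1+\langle x_u,x_v\rangle)/2$. Minimizing this uncut weight has the same additive error as maximizing the cut weight.
- **Multicut LP.** A solution is a pseudometric $d$ with values in $[0,1]$ and $d_{s_it_i}=1$ for each terminal pair.

Besides composition and post-processing, we use three standard facts (see Appendix B).

**Fact 6 (Group privacy).** *Let $\mathcal A$ be $(\varepsilon,\varepsilon/n)$-private, and let $w,w'$ differ on one pair by at most an integer $\omega$. For every $[0,1]$-valued function $\varphi$,*
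$$\mathbb E\varphi(\mathcal A(w))\le e^{\varepsilon\omega}\big(\mathbb E\varphi(\mathcal A(w'))+1/n\big).$$

**Fact 7 (Exponential mechanism [MT07]).** *If a score has sensitivity $\Delta$, then sampling proportionally to $\exp(-\varepsilon\cdot\mathrm{score}/2\Delta)$ is $(\varepsilon,0)$-private. With $M$ candidates, the expected score exceeds the minimum by at most $2\Delta\log M/\varepsilon$.*

**Fact 8.** *Let $f$ be bounded and convex on a convex body $X\subset\mathbb R^m$. If $x$ has density proportional to $e^{-\beta f}$ on $X$, then $\mathbb Ef(x)\le f(x^*)+m/\beta$ for every $x^*\in X$.*

## 3 The Lifted Gibbs Mechanism and Its Analysis

**Theorem 9.** *Let $1\le k\le n$. Suppose that $X$ is a convex body of dimension at most $nk$, and that*

1. *every length $d_e$ is a convex function on $X$;*
2. *for every $x\in X$, the matrix $K(x)$ with unit diagonal and off-diagonal entries $1-d_{uv}(x)$ is positive semidefinite.*

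*Then Algorithm 1 below is $(\varepsilon,0)$-private and has error $O(n\sqrt{k\log(en/k)}/\varepsilon)$.*

### 3.1 Technical overview

Sampling $x$ proportionally to $e^{-\beta\langle w,d(x)\rangle}$ has error $nk/\beta$, but pure privacy limits $\beta$ to $O(\varepsilon)$. To raise $\beta$ we use *sparse Laplace smoothing*, introduced by Zou [Zou26] for query release. It adds noise to a small, secret, random set of coordinates. The result is purely private if the log-likelihood of the base mechanism has curvature bounded below along each coordinate.

The difficulty is that our lengths are convex rather than linear. Negative noisy weights destroy log-concavity, and clipping them at zero puts a kink in the log-likelihood.

We therefore give every pair a hidden variable $D_e\ge d_e(x)$, apply the weights to $D$, and minimize $D$ out. The resulting score is convex in $x$ for weights of either sign. We regularize $D$ by a log-determinant, as in [EKKL20]. Although $D$ has $N$ coordinates, condition 2 keeps this regularizer at $O(n)$. The Prékopa–Leindler inequality then turns strong convexity in $D$ into the curvature bound.

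### 3.2 The mechanism

For $D\in\mathbb R^N$, let $\Sigma(D)$ be the symmetric matrix with diagonal entries $2$ and off-diagonal entries $1-D_{uv}$. The set $\mathcal K=\{D:\Sigma(D)\succ0\}$ is convex and lies in $(-1,3)^N$. On $\mathcal K$, define $R(D)=-4\log\det(\Sigma(D)/2)$. For a *signed* vector $w\in\mathbb R^N$, let
$$F_w(x)=\min\{\langle w,D\rangle+\lambda R(D):\ D\in\mathcal K,\ D\ge d(x)\}.$$
The point $D=d(x)$ is feasible because $\Sigma(d(x))=I+K(x)\succeq I$. The minimum is attained because $R$ tends to infinity at the boundary of $\mathcal K$.

> **Algorithm 1: The lifted Gibbs mechanism**
>
> 1. Set $\varepsilon_0=\varepsilon/11$, $\ p=k/n$, $\ L=\log(en/k)$, $\ \lambda=\sqrt{kL}/\varepsilon_0$ and $\beta=\varepsilon_0\sqrt{k/L}$.
> 2. Independently for each pair $e$, draw $Z_e\sim\mathsf{Lap}(1/\varepsilon_0)$ with probability $p$, and set $Z_e=0$ otherwise.
> 3. **Output** $x\in X$ drawn with density proportional to $\exp(-\beta F_{w+Z}(x))$.

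Write $\kappa=\beta/\lambda=\varepsilon_0^2/L$. The function $F_w(x)$ is convex in $x$, since it is a partial minimum of a convex function over a convex set of pairs $(x,D)$. It is concave and Lipschitz in $w$, since it is a minimum of affine functions with bounded slopes.

**Lemma 10.** *We have $R\ge0$ on $\mathcal K$, and $R(d(x))\le3n$ for $x\in X$. For $D,D'\in\mathcal K$ and any pair $e$,*
$$R\Big(\frac{D+D'}2\Big)\le\frac{R(D)+R(D')}2-\frac{(D_e-D'_e)^2}8.$$

*Proof.* The first claim is Hadamard's inequality. The second follows from $\Sigma(d(x))\succeq I$ and $4\log2\le3$.

The second derivative of $-4\log\det$ at $\Sigma$ in direction $Y$ is $4\|\tilde Y\|_F^2$, where $\tilde Y=\Sigma^{-1/2}Y\Sigma^{-1/2}$. Since $\Sigma$ has diagonal $2$,
$$|Y_{uv}|=|(\Sigma^{1/2}\mathbf e_u)^\top\tilde Y(\Sigma^{1/2}\mathbf e_v)|\le2\|\tilde Y\|_F.$$
So the second derivative is at least $Y_{uv}^2$, which gives the last claim. ∎

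### 3.3 Privacy analysis

Let $A(w)=\log\int_Xe^{-\beta F_w}$, and let $\mu_w(x)=e^{-\beta F_w(x)-A(w)}$ be the density in Step 3.

**Lemma 11.** *For every signed $w$, pair $e$ and $x\in X$, the function $t\mapsto\log\mu_{w+t\mathbf 1_e}(x)+\kappa t^2/2$ is convex on $\mathbb R$.*

*Proof.* The term $-\beta F_{w+t\mathbf 1_e}(x)$ is convex in $t$. Since $A$ is continuous, it suffices to show that for all $w$ and $s$,
$$A(w+s\mathbf 1_e)+A(w-s\mathbf 1_e)-2A(w)\le\kappa s^2.\tag{1}$$

Take any $x,x'\in X$. Let $D$ and $D'$ attain $F_{w+s\mathbf 1_e}(x)$ and $F_{w-s\mathbf 1_e}(x')$, and put $a=D_e-D'_e$. By condition 1, $(D+D')/2$ is feasible for $(x+x')/2$. Lemma 10 gives
$$F_w\Big(\frac{x+x'}2\Big)-\frac{F_{w+s\mathbf 1_e}(x)+F_{w-s\mathbf 1_e}(x')}2\le-\frac{sa}2-\frac{\lambda a^2}8\le\frac{s^2}{2\lambda}.$$

The Prékopa–Leindler inequality states that if $f_0(\frac{x+x'}2)\ge\sqrt{f_+(x)f_-(x')}$ for all $x,x'$, then $\int f_0\ge\sqrt{\int f_+\int f_-}$. Apply it to $f_\pm=e^{-\beta F_{w\pm s\mathbf 1_e}}$ and $f_0=e^{\kappa s^2/2-\beta F_w}$, all extended by zero outside $X$. This yields (1). ∎

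The next lemma is a form of Zou's smoothing principle [Zou26]. We include a proof because we need its exact dependence on $p$.

**Lemma 12.** *Suppose $g(t)+\kappa t^2/2$ is convex on $\mathbb R$, and let $\Psi(t)=\mathbb E\,e^{g(t+Z_e)}\in(0,\infty]$. Then $\Psi(t)\le e^{\varepsilon}\Psi(t')$ whenever $|t-t'|\le1$.*

*Proof.* By translation and reflection, assume $t=0$ and $t'=-a$ with $0<a\le1$. Let $S(t)=\int\frac{\varepsilon_0}2e^{-\varepsilon_0|z-t|}e^{g(z)}dz$. Then $\Psi=(1-p)e^g+pS$ and $S(0)\le e^{\varepsilon_0}S(-a)$. We claim that
$$e^{g(0)}\le e^{4\varepsilon_0}e^{g(-a)}+10\varepsilon_0\,pS(0).\tag{2}$$

Write $g(0)-g(-a)=\rho\varepsilon_0$. If $\rho\le4$, then (2) is immediate, so suppose $\rho>4$. For $z\ge0$, convexity gives
$$g(z)\ge g(0)+(\rho\varepsilon_0-\kappa/2)z-\kappa z^2/2.$$
For $0\le z\le L/\varepsilon_0$, both $\kappa$ and $\kappa z$ are at most $\varepsilon_0$. Hence $g(z)-\varepsilon_0z\ge g(0)+\rho\varepsilon_0z/2$ on this interval. Integrating over it gives
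$$S(0)\ge e^{g(0)}\,(e^{\rho L/2}-1)/\rho.$$
We have $L\ge1$, $e^L\ge1/p$ and $\sinh y\ge y+y^3/6\ge2y^2/\sqrt6$ for $y\ge0$. Therefore
$$e^{\rho L/2}-1=2e^{\rho L/4}\sinh(\rho L/4)\ge\frac2p\sinh(\rho/4)\ge\frac{\rho^2}{10p}.$$
It follows that $e^{g(0)}-e^{g(-a)}\le\rho\varepsilon_0e^{g(0)}\le10\varepsilon_0pS(0)$, which proves (2). Finally,
$$\Psi(0)\le e^{4\varepsilon_0}(1-p)e^{g(-a)}+(1+10\varepsilon_0)e^{\varepsilon_0}pS(-a)\le e^{11\varepsilon_0}\Psi(-a).\qquad∎$$

The output of Algorithm 1 has density $\mathbb E_Z\,\mu_{w+Z}(x)$. For two graphs that are neighboring on $e$, fix all the noise except $Z_e$. By Lemmas 11 and 12, the two conditional densities are within a factor $e^\varepsilon$ at every $x$. Averaging over the fixed noise proves the privacy claim of Theorem 9.

### 3.4 Utility analysis

**Lemma 13.** $\mathbb E\sup_{D,D'\in\mathcal K}\langle Z,D-D'\rangle\le24n\sqrt k/\varepsilon_0$.

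*Proof.* View $Z$ as a symmetric matrix with zero diagonal, and let $M=\max_{\sigma,\tau\in\{\pm1\}^n}\sigma^\top Z\tau$. Each matrix $\Sigma(D)/2$ is a Gram matrix of unit vectors. Grothendieck's inequality, whose constant is below $2$, gives $|\mathrm{Tr}(Z\Sigma(D)/2)|\le2M$. Hence $\langle Z,D-D'\rangle\le4M$.

For fixed $\sigma,\tau$ we have $\sigma^\top Z\tau=\sum_ea_eZ_e$ with $|a_e|\le2$. For $\theta=\varepsilon_0/(3\sqrt k)$,
$$\mathbb Ee^{\theta a_eZ_e}\le1-p+\frac p{1-4/(9k)}\le e^{8/(9n)}.$$
Summing over the $4^n$ choices of $(\sigma,\tau)$ and applying Jensen's inequality gives $\theta\,\mathbb EM\le n\log4+4n/9\le2n$. ∎

Let $x^*$ be optimal for $w$, let $x$ be the output, and let $D$ attain $F_{w+Z}(x)$. Since $w\ge0$, $D\ge d(x)$ and $R\ge0$,
$$\langle w,d(x)\rangle\le\langle w,D\rangle\le F_{w+Z}(x)-\langle Z,D\rangle.$$
Fact 8 and Lemma 10 give
$$\mathbb E[F_{w+Z}(x)\mid Z]\le\langle w+Z,d(x^*)\rangle+3\lambda n+nk/\beta.$$
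By Lemma 13, the error is at most
$$3\lambda n+nk/\beta+24n\sqrt k/\varepsilon_0\le28n\sqrt{kL}/\varepsilon_0.$$
This completes the proof of Theorem 9. ∎

## 4 Private Simplex Embedding and Multiway Cut

### 4.1 The upper bound

The feasible set is a product of simplices of total dimension at most $nk$, and the lengths are convex. Also
$$K(x)_{uv}=\sum_i\int_0^1\mathbf 1[x_u^i>s]\,\mathbf 1[x_v^i>s]\,ds,$$
so $K(x)$ is a Gram matrix and Theorem 9 applies.

Alternatively, sampling proportionally to $\exp(-\varepsilon\langle w,d(x)\rangle/2)$, as in [BST14], has error at most $2nk/\varepsilon$ by Facts 7 and 8. The better of the two algorithms gives the upper bound in Theorem 1. Appendix C implements both in polynomial time.

Brakensiek, Huang, Potechin and Zwick [BHPZ26] give an efficient rounding scheme that reads only $x$ and separates each pair $u,v$ with probability at most $1.2787\,d_{uv}(x)$. Since $\mathsf{REL}\le\mathsf{OPT}$, Corollary 2 follows by post-processing.

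### 4.2 Information-theoretic lower bound

We use heavy public edges to pin some vertices, called *anchors*, at highly fractional points. The remaining free vertices have light private edges to anchors, so each must be placed at a median of its neighbors. We choose the anchors so that a good median reveals too much about those neighbors. The argument is stated for a general relaxation because Section 5.1 reuses it.

Let $q$ be a power of two, let $\ell$ be an integer with $102\le\ell\le\log_2n$, and put $r=q\ell$. Let $H_1,\dots,H_q$ be the rows of a Hadamard matrix, and define
$$B=\{H_h\otimes\sigma:\ h\in[q],\ \sigma\in\{\pm1\}^\ell\}\subseteq\{\pm1\}^r,\qquad|B|=q2^\ell.$$

**Definition 14.** A *$(q,\ell)$-frame* consists of a graph $w^0$ with set of optimal solutions $X^0$, distinct vertices $a_b$ for $b\in B$, a set $U$ of other vertices, and continuous maps $y_u:X^0\to\mathbb R^r$ with $\|y_u\|_2^2\le r$ for $u\in U$. These must satisfy:

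- **(F1)** For all $x\in X^0$, $u\in U$ and $b\in B$, we have $d_{ua_b}(x)\ge\frac12-\frac{\langle b,y_u(x)\rangle}{2r}$.
- **(F2)** For any vectors $\tau_u\in\{\pm1\}^r$, some $x\in X^0$ has $d_{ua_b}(x)=\frac12-\frac{\langle b,\tau_u\rangle}{2r}$ for all $u\in U$ and $b\in B$.

**Lemma 15.** *If a relaxation has a $(q,\ell)$-frame, then every $(\varepsilon,\varepsilon/n)$-private algorithm for it has error at least $|U|\sqrt{r\ell}/(640\varepsilon)$.*

*Proof.* Let $\omega=\lfloor\ell/(32\varepsilon)\rfloor\ge\ell/(64\varepsilon)$. For each $u\in U$ and $h\in[q]$, draw an independent uniform $\sigma_{uh}\in\{\pm1\}^\ell$. Join $u$ to the anchor of $H_h\otimes\sigma_{uh}$ with weight $\omega$. Call this graph $w^\sigma$, and put $v_u=\sum_hH_h\otimes\sigma_{uh}$.

**Reduction to $X^0$.** Let $\Pi:X\to X^0$ be a measurable nearest-point map, and fix $\eta>0$. For large enough $\Lambda$, all $x\in X$ and all $\sigma$ satisfy
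$$\Lambda\big(\langle w^0,d(x)\rangle-\mathsf{REL}(w^0)\big)+\langle w^\sigma,d(x)\rangle\ge\langle w^\sigma,d(\Pi x)\rangle-\eta.\tag{3}$$
Indeed, (3) holds in an open neighborhood of $X^0$ by uniform continuity. Outside that neighborhood, the bracket has a positive minimum by compactness.

Run the algorithm on $\Lambda w^0+w^\sigma$, let $x$ be its output, and write $y_u=y_u(\Pi x)$. Bound the cost of $x$ from below by (3) and (F1). Bound the optimum from above by (F2), with $\tau_u$ the sign vector of $v_u$. This shows that the error is at least
$$\frac\omega{2r}\sum_{u\in U}\mathbb E\big[\|v_u\|_1-\langle v_u,y_u\rangle\big]-\eta.\tag{4}$$
Each coordinate of $v_u$ is a sum of $q$ independent signs. Khintchine's inequality gives $\mathbb E\|v_u\|_1\ge r\sqrt{q/2}$.

**Using privacy.** Fix $u$. Split $y_u$ into $q$ blocks $y^{(1)},\dots,y^{(q)}\in\mathbb R^\ell$, and let $z_h=\sum_iH_{hi}y^{(i)}$. Then
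$$\langle v_u,y_u\rangle=\sum_h\langle\sigma_{uh},z_h\rangle,\qquad\sum_h\|z_h\|_2^2=q\|y_u\|_2^2\le qr.$$
Put $\xi_h=\langle\sigma_{uh},z_h\rangle^2/(\ell\|z_h\|_2^2)\in[0,1]$, with $\xi_h=0$ if $z_h=0$.

If the edge chosen by $\sigma_{uh}$ were deleted from the input, then $z_h$ would be independent of $\sigma_{uh}$. Hoeffding's inequality would give $\Pr[\xi_h>1/8]\le2e^{-\ell/16}$. Apply Fact 6 for each fixed $\sigma$ and average. Since $1/n\le2^{-\ell}$, on the true input we get
$$\Pr[\xi_h>1/8]\le e^{\ell/32}\big(2e^{-\ell/16}+1/n\big)\le3e^{-\ell/32}\le1/8.$$
Hence $\mathbb E\xi_h\le1/4$. By the Cauchy–Schwarz and Jensen inequalities,
$$\mathbb E\langle v_u,y_u\rangle\le\sqrt{\ell q/4}\cdot\sqrt{qr}=r\sqrt q/2.$$
Since $1/\sqrt2-1/2>1/5$, expression (4) is at least $|U|\omega\sqrt q/10-\eta$. Let $\eta\to0$ and use $\ell\sqrt q=\sqrt{r\ell}$. ∎

To pin the anchors we use a gadget for equality constraints. Let $W$ be a set of non-terminals, each with a list $J_u\subseteq[k]$. Call $x$ *consistent* if each $x_u$ with $u\in W$ is supported on $J_u$, and $x_u^i=x_v^i$ whenever $u,v\in W$ and $i\in J_u\cap J_v$.

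**Lemma 16.** *There are weights $c_{ui}\ge0$ and a constant $c$ such that*
$$\Phi(x)=\sum_{\{u,v\}\subseteq W}\|x_u-x_v\|_1+\sum_{u\in W}\sum_{i\in[k]}c_{ui}\,d_{ut_i}(x)-c$$
*is nonnegative and vanishes exactly at the consistent $x$.*

*Proof.* Write $x_u(J)=\sum_{i\in J}x_u^i$ and $o_u=x_u([k]\setminus J_u)$. Define
$$\varphi_{uv}=\|x_u-x_v\|_1-x_u(J_u\setminus J_v)-x_v(J_v\setminus J_u)+o_u+o_v.$$
Use $|x_u^i-x_v^i|\ge x_u^i-x_v^i$ on $J_u\setminus J_v$, and the symmetric bound on $J_v\setminus J_u$. This gives
$$\varphi_{uv}\ge\sum_{i\in J_u\cap J_v}|x_u^i-x_v^i|,$$
with equality when $o_u=o_v=0$. So $\Phi=\sum_uo_u+\sum_{\{u,v\}}\varphi_{uv}$ is nonnegative and has the required zeros.

Apart from the terms $\|x_u-x_v\|_1$, this function is affine. The lengths $d_{ut_i}=1-x_u^i$ sum to $k-1$ over $i$. Hence every affine function of $x_u$ is a constant plus a nonnegative combination of them. ∎

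**Lemma 17.** *If $2r+1\le k$ and $2r+q2^\ell\le n-k$, then simplex embedding has a $(q,\ell)$-frame with $|U|=n-k-2r-q2^\ell$.*

*Proof.* Name $2r+1$ of the coordinates $0$ and $(j,s)$, for $j\in[r]$ and $s=\pm1$. The set $W$ consists of a *helper* with list $\{0,(j,s)\}$ for each $(j,s)$, and an anchor $a_b$ with list $\{(j,b_j):j\in[r]\}$ for each $b\in B$. Take $w^0$ from Lemma 16, and let $U$ be the remaining non-terminals.

In a consistent solution the helpers agree on coordinate $0$, so each puts the same mass $\theta$ on its other coordinate. Every anchor then puts mass $\theta$ on each of its $r$ coordinates, which forces $\theta=1/r$. This placement is consistent. Thus $X^0$ consists of this placement of $W$ together with an arbitrary placement of $U$.

For $u\in U$, let $m_{j,s}=\min\{x_u^{(j,s)},1/r\}$ and $(y_u)_j=r(m_{j,1}-m_{j,-1})\in[-1,1]$. On $X^0$,
$$1-d_{ua_b}=\sum_jm_{j,b_j}=\frac12\sum_{j,s}m_{j,s}+\frac{\langle b,y_u\rangle}{2r}\le\frac12+\frac{\langle b,y_u\rangle}{2r}.$$
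This is (F1). For (F2), make $x_u$ uniform on $\{(j,(\tau_u)_j):j\in[r]\}$. ∎

The next lemma handles bounded $k$, and is also used in Section 5.2.

**Lemma 18.** *Let $s_1,t_1,\dots,s_m,t_m$ be distinct vertices outside a set $U$. Suppose $d_{us_i}+d_{ut_i}\ge1$ on $X$ for all $u\in U$ and $i\in[m]$. For each $(u,i)$ independently, join $u$ to a uniformly random one of $s_i,t_i$ with weight $\omega=\lfloor1/(2\varepsilon)\rfloor$. Then every $(\varepsilon,\varepsilon/n)$-private algorithm has expected cost at least $0.3\,\omega m|U|$.*

*Proof.* If one chosen edge is deleted, the output is independent of that choice, so the chosen pair has expected length at least $1/2$. By Fact 6, its expected length on the true input is at least $e^{-1/2}/2-1/n\ge0.3$. ∎

*Proof of the lower bound in Theorem 1.* Let $k'=k/2^{106}$; we do not optimize constants.

If $k'<204$, apply Lemma 18 with one pair of terminals and with $U$ the set of all non-terminals. The optimum is zero, so the error is $\Omega(n/\varepsilon)$, as required.

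Otherwise, let
$$\ell=102+\lfloor\min\{k'/2,\ \log_2(n/k)\}\rfloor\le k',$$
and let $q$ be the largest power of two with $q\ell\le k'$. Then $k'/2<r\le k'$, and both $q2^\ell$ and $2r$ are at most $n/16$. Lemma 17 gives a frame with $|U|\ge3n/8$. By Lemma 15, the error is $\Omega\big(\frac n\varepsilon\sqrt{k\min\{k,\log(n/k)\}}\big)$. ∎

### 4.3 The shifting mechanism on fractional solutions

The simplex embedding algorithm of [CDFZ24, Section 4.2] adds Laplace noise between terminals and non-terminals, and outputs the exact optimum of the noisy program. Its privacy proof treats an increase of one weight and asserts that the other cases follow. A decrease, however, adds a concave term to the objective, which a linear shift cannot offset in general.

**Proposition 19.** *For $k=3$ and any noise scale, that algorithm is not $(\varepsilon',0)$-private for any finite $\varepsilon'$.*

*Proof.* Take non-terminals $u_1,u_2,u_3$. The unit-weight triangle on them and the path $u_1u_2u_3$ are neighboring. For $s\in[0,1]$, let $x(s)$ be the placement
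$$x_{u_1}=(0,1-s,s),\qquad x_{u_2}=(1-s,0,s),\qquad x_{u_3}=(1-s,s,0).$$

On the path, the noisy objective is affine in $s$, and its slope is almost surely nonzero. So $x(1/2)$ is output with probability zero.

For the lists $J_{u_i}=[3]\setminus\{i\}$, the only consistent placement is $x(1/2)$. By Lemma 16, it is the unique optimum on the triangle for some value of the noise. A piecewise linear convex function on a polytope grows at least linearly away from a unique minimizer. So $x(1/2)$ remains the unique optimum for an open set of noise values, and this set has positive probability. ∎

The proposition does not affect the general shifting theorem of [CDFZ24], and it makes no claim about the rounded output. The statement of their Theorem 1 remains true, by Corollary 2.

## 5 Other Relaxations

### 5.1 The max-cut SDP: Proof of Theorem 3

**Lower bound.** Let $\ell=\lfloor\frac12\log_2n\rfloor$, and let $q$ be the largest power of two with $r=q\ell\le\sqrt n/4$. Create one vertex for each unit vector in
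$$\mathcal Z=\{\pm\mathbf e_j\}\ \cup\ \{(\mathbf e_i+\mathbf e_j)/\sqrt2:i<j\}\ \cup\ \{-b/\sqrt r:b\in B\}\ \subset\mathbb R^r.$$
This uses at most $2r+r^2/2+q2^\ell\le n/2$ vertices. Let $U$ be the rest, and let $a_b$ be the vertex of $-b/\sqrt r$. Consider
$$\Phi(x)=\sum_{z\in\mathcal Z}\Big\|x_z+\sum_{j:z_j\ne0}|z_j|\,x_{-\mathrm{sgn}(z_j)\mathbf e_j}\Big\|_2^2.$$
Expanding gives a constant plus a nonnegative combination of inner products. So $\Phi$ equals $\langle w^0,d(x)\rangle$ up to an additive constant, for some $w^0\ge0$.

The terms with $z=\pm\mathbf e_j$ vanish exactly when $x_{-\mathbf e_j}=-x_{\mathbf e_j}$. Hence $\Phi(x)=0$ exactly when $x_z=\sum_jz_jx_{\mathbf e_j}$ for all $z$. The placement $x_z=z$ achieves this, so these equations describe $X^0$. Since the vertices $(\mathbf e_i+\mathbf e_j)/\sqrt2$ receive unit vectors, the vectors $x_{\mathbf e_j}$ are orthonormal on $X^0$.

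Put $(y_u)_j=\sqrt r\,\langle x_u,x_{\mathbf e_j}\rangle$. Then $\|y_u\|_2^2\le r$, and (F1) holds with equality. For (F2), take $x_z=z$ and $x_u=\tau_u/\sqrt r$. Since $r>\sqrt n/8$, Lemma 15 gives error $\Omega(n^{5/4}\sqrt{\log n}/\varepsilon)$.

**Upper bound.** By the Barvinok–Pataki bound [Bar95, Pat98], the SDP always has an optimal solution in dimension $r=\lceil\sqrt{2n}\rceil$. Let $P_0\subseteq[0,1]^N$ be the compact set of length vectors of solutions in that dimension.

Alon and Klartag [AK17, Theorem 1.1] prove the following for $\log n\le r\le n$ and $n^{-0.49}\le\gamma\le0.1$. The inner products of $n$ unit vectors in $\mathbb R^r$ can be encoded to accuracy $\gamma$ using $O\big(nr\log(1+\frac{\log n}{\gamma^2r})\big)$ bits. Thus $P_0$ has a cover $\mathcal C_\gamma$ by closed cubes of side $\gamma$ with
$$\log|\mathcal C_\gamma|\le Cnr\log(1+\gamma_*^2/\gamma^2),\qquad\gamma_*=\sqrt{(\log n)/r}.\tag{5}$$
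After increasing the constant $C$, this holds for all $\gamma\le1/2$. For $\gamma>0.1$ it follows by monotonicity. For $\gamma<n^{-0.49}$, a net of the sphere gives the bound $O(nr\log(1/\gamma))$, and $\gamma_*^2/\gamma^2\ge\gamma^{-0.9}$.

Let $a_j$ be $2^{-j}$ times the right side of (5) at $\gamma=2^{-j}$. With $s=2^{-j}/\gamma_*$,
$$a_j=Cnr\gamma_*\cdot s\log(1+s^{-2})=O\big(nr\gamma_*\min\{s^{-1},s^{1/2}\}\big).$$
Summing two geometric series gives $T:=\sum_{j\ge1}\sqrt{a_j}=O(\sqrt{nr\gamma_*})$.

> **Algorithm 2: Private max-cut SDP**
>
> 1. For $j=1,2,\dots$, fix a point $D_j\in P_{j-1}$ without looking at $w$. Run the exponential mechanism with budget $\varepsilon_j=\varepsilon\sqrt{a_j}/T$ over the cubes $Q\in\mathcal C_{2^{-j}}$ that meet $P_{j-1}$, using the score $\min_{D\in P_{j-1}\cap Q}\langle w,D-D_j\rangle$. Set $P_j=P_{j-1}\cap Q$.
> 2. **Output** unit vectors realizing the unique point of $\bigcap_jP_j$.

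The budgets sum to $\varepsilon$. So every finite prefix of the sequence of cubes is $(\varepsilon,0)$-private, and hence so is the whole sequence.

The set $P_{j-1}$ has $\ell_\infty$-diameter at most $2^{1-j}$, which bounds the sensitivity in round $j$. By Fact 7, that round increases the minimum cost over the current set by at most $4a_j/\varepsilon_j$ in expectation. The total error is at most
$$\sum_j\frac{4a_j}{\varepsilon_j}=\frac{4T^2}\varepsilon=O\Big(\frac{n\sqrt{r\log n}}\varepsilon\Big)=O\Big(\frac{n^{5/4}\sqrt{\log n}}\varepsilon\Big).\qquad∎$$

### 5.2 The multicut LP: Proof of Theorem 4

**Upper bound.** Let $S$ be the set of sources $s_i$, so $|S|\le\min\{k,n\}$. Consider the box of placements $x_u\in[0,1]^S$ with $x_{s_i}^{s_i}=0$ and $x_{t_i}^{s_i}=1$ for all $i$. The lengths $\|x_u-x_v\|_\infty$ are convex in $x$ and form a feasible pseudometric.

Conversely, given a feasible $d$, the placement $x_u^s=d_{us}$ has lengths at most $d$. So the box contains an optimal solution. By Facts 7 and 8, the exponential mechanism on the box has error at most $2n|S|/\varepsilon$.

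**Lower bound.** Apply Lemma 18 with $m=\min\{k,\lfloor n/4\rfloor\}$ disjoint pairs and with $U$ the remaining vertices. The resulting graph is bipartite, and $s_i,t_i$ lie on the same side and have no common neighbor. So every path between them has at least four edges. One quarter of the hop distance, truncated at $1$, is therefore feasible, and it costs $\omega m|U|/4$. The error is at least $\omega m|U|/20=\Omega(n\min\{k,n\}/\varepsilon)$.

**Multiplicative loss.** Let $g=\lceil8\alpha\rceil$, and let the terminal pairs form a perfect matching. Give each pair of vertices weight $\omega=\lfloor1/(2\varepsilon)\rfloor$ independently with probability $\pi=n^{1/g-1}$.

Summing $d_{us_i}+d_{ut_i}\ge1$ over all $u$ and $i$ shows that every feasible solution has $\sum_ed_e\ge n^2/4$. By Fact 6, the output satisfies
$$\mathbb E\,d_e\le e^{1/2}\big(\mathbb E[d_e\mid w_e=\omega]+1/n\big).$$
So its expected cost is at least $\omega\pi(e^{-1/2}n^2/4-n/2)\ge\omega n^{1+1/g}/8$.

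The expected number of paths with fewer than $g$ edges that join a terminal pair is at most $\frac n2\sum_{1\le j<g}n^{j-1}\pi^j\le gn$. Give length $1$ to one edge of each such path, and length $1/g$ to all other edges. The shortest-path metric, truncated at $1$, is feasible. Hence
$$\alpha\cdot\mathbb E\,\mathsf{REL}\le\alpha\omega\Big(\frac{n^{1+1/g}}{2g}+gn\Big)\le\frac{\omega n^{1+1/g}}{16}+O_\alpha(\omega n).$$
The difference between the two bounds is $\Omega(n^{1+1/g}/\varepsilon)$ once $n$ is large in terms of $\alpha$. ∎

## Appendix A. Additional Related Work

**Private convex optimization.** The closest general bounds for simplex embedding come from Gibbs sampling. The method of [BST14] gives $O(nk/\varepsilon)$ with pure privacy. The method of [GLL+23], with an entropy regularizer, gives $O(n\sqrt{k\log k\log(1/\delta)}/\varepsilon)$ with approximate privacy. Compared with the latter at $\delta=1/\mathrm{poly}(n)$, Theorem 1 removes both $\delta$ and the factor $\sqrt{\log k}$, and shows that the result is tight.

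Fitzsimons [Fit26] obtains pure privacy for query release by another route, a likelihood envelope. Chen, Sridharan and Steurer [CSS26] use scores that optimize over hidden variables of a convex relaxation. They also show that the exponential mechanism over the elliptope performs poorly. Our Theorem 3 bounds the error of every algorithm.

**Synthetic graphs.** With approximate privacy and a multiplicative loss of $1+\gamma$, all cuts can be released efficiently with nearly linear additive error [EKK+26, LM26]. For integral multiway cut with large $k$, this gives a smaller additive term than Corollary 2, under the weaker privacy notion. It gives no purely additive bound for a relaxation, because $\mathsf{REL}$ can be arbitrarily large. Our lower bounds in Theorems 1 and 3 use large weights, and we do not claim them for unweighted graphs.

**Techniques.** Rates of the form $\sqrt{k\log(n/k)}$ appear in the geometry of private linear queries [HT10], and Hadamard matrices appear in reconstruction attacks [DY08]. Encoding linear equations in the simplex relaxation is in the spirit of [PW17]. Algorithm 2 is a chaining argument; see [BBNS19] for chaining in private query release.

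## Appendix B. Differential Privacy Basics

*Proof of Fact 6.* Apply the definition of privacy $\omega$ times. The additive terms total $\delta\sum_{j<\omega}e^{\varepsilon j}\le\delta e^{\varepsilon\omega}/\varepsilon=e^{\varepsilon\omega}/n$. ∎

*Proof of Fact 8* (cf. [KV06]). For $0<s<1$, the map $x\mapsto(1-s)x+sx^*$ sends $X$ into itself. Changing variables and using convexity gives
$$\int_Xe^{-\beta f}\ge(1-s)^m\int_Xe^{-\beta f(x)}e^{\beta s(f(x)-f(x^*))}dx.$$
By Jensen's inequality, $\beta s(\mathbb Ef-f(x^*))\le-m\log(1-s)$. Let $s\to0$. ∎

## Appendix C. Polynomial-Time Implementation

Approximate sampling can break pure privacy, so we apply a standard repair. Let the weights be rational and at most a public integer $w_{\max}\ge1$. The running time will be polynomial in the input length, $\log w_{\max}$ and $\log(1/\varepsilon)$.

**Approximate sampling.** The value $F_{w+Z}(x)$ is the optimum of a determinant maximization program. Its feasible region is bounded and contains the box $d(x)+[0,\frac1{2n}]^N$, on which $\Sigma\succeq I/2$. So the ellipsoid method evaluates it to polynomially many bits in polynomial time. Moreover, $|F_w(x)|\le3\|w\|_1+3\lambda n$.

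The function $F_w$ is $3$-Lipschitz in $\|w\|_1$-distance, so truncating and rounding $Z$ to polynomially many bits changes the output distribution by an exponentially small amount. Log-concave sampling [LV06] then simulates Algorithm 1 within total variation distance $\tau$, in time polynomial in the parameters above and $\log(1/\tau)$. The same holds for the exponential mechanisms of Sections 4.1 and 5.2.

**Restoring pure privacy.** Let $\mathcal G$ be the set of feasible placements whose coordinates are multiples of $1/(n^3w_{\max})$. Round the sample to a nearby point of $\mathcal G$, which adds at most $1$ to its cost. With probability $\eta=1/(n^2w_{\max})$, output a uniform point of $\mathcal G$ instead, which adds at most $1$ to the expected cost.

With an exact sampler, this procedure is $(\varepsilon,0)$-private and gives each point probability at least $\eta/|\mathcal G|$. Take $\tau=\varepsilon\eta/(4|\mathcal G|)$, so that $\log(1/\tau)$ is polynomial. The approximate sampler then changes each output probability by a factor within $1\pm\varepsilon/4$. The implemented algorithm is therefore $(2\varepsilon,0)$-private, and its error is larger by $O(1)$. Running it with $\varepsilon/2$ gives the stated bounds.
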